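\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\pf}{{\noindent\bf Proof:\,}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title[Minimal codewords in a $t$-error-correcting code]{The minimum number of minimal codewords in a binary $t$-error-correcting code of high rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how few minimal codewords a binary linear $[n,k]$ code can have if it corrects $t\ge 1$ errors. Put $\Delta=n/(n-k).$ For fixed $t$ and rate at least $1/2,$ the answer is $n\Delta^{t\log_2\Delta+t\log_2\log_2\Delta+O(1)}$ whenever such a code exists. For unrestricted $t$ and rate tending to $1,$ the exponent is found within a factor $2+o(1).$ We apply this to codes of optimal minimum distance.
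\end{abstract}

\maketitle

\section{Introduction}
All codes in this note are binary and linear, and logarithms are to base $2.$ A nonzero codeword is {\bf minimal} if no other nonzero codeword has its support inside the support of that word. These words describe the Voronoi domain of a code \cite{A} and the access structure of the associated secret sharing scheme \cite{AB}. Write $M(C)$ for their number in a code $C.$ Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite{AADST} study the maximum $M(n,k)$ of $M(C)$ over all $[n,k]$ codes. Along the way they deduce from \cite{ABCH} that every $[n,k,d]$ code satisfies
\begin{equation}\label{old}
\sum_{i=1}^{\lfloor n/d\rfloor}\binom{M(C)}{i}\ge 2^k-1,
\end{equation}
so that error correction forces minimal codewords, and they note that this inequality is weak.

How many minimal codewords does error correction really force? For $t\ge1$ we define
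$$m_t(n,k)=\min\{M(C):\ C \mbox{ is an $[n,k]$ code of minimum distance at least } 2t+1\},$$
provided such a code exists. Throughout we put
$$r=n-k,\qquad \Delta=\frac nr,\qquad L=\log\Delta+\log\log\Delta .$$
We prove that there is an absolute constant $K$ such that, whenever $k\ge n/2$ and $m_t(n,k)$ is defined,
\begin{equation}\label{main}
n\,\Delta^{t(L-K)}\ \le\ m_t(n,k)\ \le\ n\,\Delta^{t\min\{L+K\log(2t),\ 2L+K\}}.
\end{equation}
For fixed $t$ this determines $m_t(n,k)$ up to a factor polynomial in $\Delta$ and otherwise independent of the length. Direct sums of shortened BCH codes are optimal to that accuracy. For general $t,$ the factor $2$ in the exponent is the one that separates the sphere-packing bound from the Gilbert--Varshamov bound. As an application, codes of optimal minimum distance have at least $M(n,k)^{1/2-o(1)}$ minimal codewords when their rate tends to $1$ and their distance tends to infinity.

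For comparison, (\ref{old}) yields $M(C)\ge 2^{kd/n}-1.$ It can never yield more than $n4^d,$ however high the rate, whereas (\ref{main}) gives $n2^{(1-o(1))t\log^2\Delta}$ as $\Delta\to\infty.$ The minimum of $M(C)$ has been studied before for projective codes, that is, under a condition on the dual distance. There Kashyap \cite{Ka} proved $M(C)\ge n,$ and further bounds and tables appear in \cite{AADOST,CKKW}. The minimum number of circuits of a loopless or simple matroid is considered in \cite{DSL,AADOST}. A bound valid for all matroids cannot reach (\ref{main}), because a direct sum of equal uniform matroids of rank $2t$ has girth $2t+1$ and only $O_t(n\Delta^{2t})$ circuits.

Section 2 proves the lower bound in (\ref{main}), and Section 3 the upper bounds. Section 4 draws the consequences for good codes. Section 5 lists what remains open.

\section{Lower bounds}
We assume $k\ge n/2,$ that is $\Delta\ge2,$ and write $\tau=tL.$ Then
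\begin{equation}\label{tau}
\log\Delta\le L\le 2\log\Delta,\qquad 2^\tau\le\Delta^{2t}.
\end{equation}
We shall often use the estimate $\sum_{i\le j}\binom Ni\le(3N/j)^j,$ valid for $1\le j\le N.$

\begin{thm}\label{lower}
There is an absolute constant $K$ such that, for all $t\ge1,$ every $[n,k]$ code $C$ with $k\ge n/2$ and minimum distance at least $2t+1$ satisfies
$$M(C)\ge n\,\Delta^{t(L-K)}.$$
\end{thm}

The proof works with the columns of a parity check matrix. If there are few minimal codewords, a random set of columns supports almost no long ones. We show that the columns must then cluster in subspaces of dimension $O(\tau).$ Inside each cluster, a character sum produces many minimal codewords of weight close to $\tau.$

\subsection{Circuits and ears}
A {\bf family} $E$ is a finite indexed set of vectors $h_i$ over $\F_2,$ with repetitions and zero vectors allowed. Subsets of $E$ are added by symmetric difference. For $A\subseteq E,$ we denote by $\sigma(A),$ $\langle A\rangle$ and $\rk A$ the sum, the span and the rank of its vectors. The {\bf zero-sum} subsets of $A$ form a vector space of dimension $|A|-\rk A.$ A minimal nonempty zero-sum set is a {\bf circuit}, and every zero-sum set is a disjoint union of circuits. For the columns of a parity check matrix of $C,$ the circuits are the supports of the minimal codewords of $C.$

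The relation of being equal or lying in a common circuit is an equivalence relation, whose classes are the {\bf components} of $E.$ The rank of a union of components is the sum of their ranks \cite[Chapter 4]{O}.

For disjoint $S,W\subseteq E,$ let $S/W$ be the family $S$ reduced modulo $\langle W\rangle.$ We abbreviate $(E\setminus W)/W$ to $E/W.$ An {\bf ear} on $W$ is a circuit $Y$ of $E/W.$ A {\bf completion} of $Y$ is a set $A\subseteq W$ with $\sigma(A)=\sigma(Y).$ The completions of $Y$ form a coset of the space of zero-sum subsets of $W.$

If $A$ is a linearly independent completion, then $Y\cup A$ is a circuit of $E.$ Indeed, a zero-sum subset of $Y\cup A$ contains all of $Y$ or none of it. So either that subset or its complement in $Y\cup A$ lies in $A,$ and is therefore empty.

The first lemma is a variant of a result of Geelen and Nelson on circuits of odd size; see \cite{LO}.

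\begin{lem}\label{odd}
Let $G$ be a component of a family, $Z$ a circuit of $G,$ and $\varphi$ a nonzero linear form on the space of zero-sum subsets of $G.$ Then $G$ has a circuit $O$ with $\varphi(O)=1$ and $|O|>|Z|/2.$
\end{lem}

\pf
Call a zero-sum set odd or even according to the value of $\varphi.$ We may assume that $Z$ is even.

We first find an odd circuit meeting $Z.$ Extend $\varphi$ linearly to all subsets of $G,$ replace $h_i$ by $(h_i,\varphi(\{i\})),$ and adjoin a new element $*$ with vector $(0,1).$ Every circuit of $G,$ with $*$ added if it is odd, is a circuit of the new family. Since $G$ has an odd circuit, the new family has a single component. Hence it has a circuit $Q$ containing $*$ and an element of $Z.$ Now $Q\setminus\{*\}$ is an odd zero-sum set, so it contains an odd circuit $O.$ By minimality $Q=O\cup\{*\},$ and $O$ meets $Z.$

Among the odd circuits meeting $Z,$ choose $O$ with $|O\setminus Z|$ least. The odd set $O+Z$ contains an odd circuit $O'.$ This circuit meets $Z,$ for otherwise it would be a proper subset of $O.$ Therefore $O'\setminus Z=O\setminus Z,$ and this set is nonempty because $O\neq Z.$ The sets $O\cap Z$ and $O'\cap Z$ are disjoint. Their union is the nonempty zero-sum set $O+O',$ so it is all of $Z.$ Thus one of $O,O'$ has more than $|Z|/2$ elements.
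\qed

\subsection{Families without long circuits}
The idea of contracting a longest circuit goes back to Seymour; see \cite{DOO}. We contract a longest circuit together with at most one ear.

\begin{lem}\label{peel}
Suppose that the largest circuit of $E$ has $c\ge3$ elements. Then there are sets $\emptyset\ne P\subseteq W\subseteq E$ and $S\subseteq E\setminus W$ such that
\begin{itemize}
\item[(i)] $\rk W\le 3c/2$ and $\rk W\le5(|P|-1);$
\item[(ii)] every circuit of $S/W$ has fewer than $2c/3$ elements;
\item[(iii)] $(|P|-1)+\rk(S/W)+\rk(E\setminus(P\cup S))\le\rk E.$
\end{itemize}
\end{lem}

\pf
Call $P$ a {\em segment} of $W$ if every zero-sum subset of $W$ contains $P$ or is disjoint from it. An ear on $W$ {\em splits} the segment $P$ if one of its completions, and hence each of them, meets $P$ in a nonempty proper subset of $P.$ An ear is {\em long} if it has more than $c/3$ elements. We first find a set $W$ and a segment $P$ which satisfy (i) and such that no long ear on $W$ splits $P.$

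Let $X$ be a circuit of size $c.$ If no long ear on $X$ splits $X,$ take $W=P=X.$ Otherwise choose a long ear $P_3$ on $X$ that splits $X,$ and a completion $P_1$ of it, with $|P_1|$ least among all such pairs. The other completion is $P_2=X\setminus P_1.$ It is independent, so $P_2\cup P_3$ is a circuit and has at most $c$ elements. Hence
$$c/3<|P_3|\le|P_1|\le c/2 .$$
Take $W=P_1\cup P_2\cup P_3$ and $P=P_1.$ The nonempty zero-sum subsets of $W$ are the three sets $P_i\cup P_j$ with $i\ne j,$ so each $P_i$ is a segment. Moreover $\rk W=c+|P_3|-2$ is at most $3c/2$ and at most $4|P|-3.$ Since $|P|\ge2,$ this gives (i).

Suppose that a long ear $Y$ on $W$ splits $P_1.$ There are two cases.

If $Y$ also splits $P_2$ or $P_3,$ then none of its four completions contains a set $P_i\cup P_j$ with $i\ne j,$ so all four are independent. Each element of $W$ lies in two of them. One of them therefore has at least $|W|/2>2c/3$ elements. Together with $Y$ it forms a circuit of more than $c$ elements, which is impossible.

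If $Y$ splits neither $P_2$ nor $P_3,$ add $P_1\cup P_2$ and $P_1\cup P_3$ to a completion as needed, to obtain a completion $A$ with $\emptyset\neq A\subsetneq P_1.$ Then $\sigma(Y)\in\langle X\rangle,$ while no nonempty proper subset of $Y$ has its sum in $\langle W\rangle.$ So $Y$ is a long ear on $X$ that splits $X,$ and $A$ contradicts the choice of $P_1.$

Thus $W$ and $P$ exist. Let $T$ be the union of those components of $E/W$ that have a circuit of at least $2c/3$ elements, and let $S$ be the union of the others. Then (ii) holds.

Fix distinct $x,x'\in P.$ For a zero-sum set $Y$ of $E/W,$ choose $A\subseteq W$ with $\sigma(A)=\sigma(Y)$ and put
$$\varphi(Y)=|A\cap\{x,x'\}| \bmod 2 .$$
As $P$ is a segment, $\varphi$ is a well defined linear form. It vanishes on the zero-sum subsets of each component in $T,$ since otherwise Lemma \ref{odd} would give a long ear splitting $P.$ Hence every zero-sum subset of $W\cup T$ contains both or neither of $x,x'.$ This holds for all $x,x',$ so $P$ is a segment of $W\cup T.$

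Removing $P$ from $W\cup T$ therefore lowers the dimension of the space of zero-sum sets by at most $1,$ and lowers the rank by at least $|P|-1.$ What is left is $E\setminus(P\cup S).$ Since $\rk E=\rk(W\cup T)+\rk(S/W),$ we obtain (iii).
\qed

\medskip
The forest in the next proof is modelled on the depth-decompositions of Kardo\v{s}, Kr\'al', Liebenau and Mach \cite{KKLM}. Their trees have size equal to the rank and depth at most $c^2.$ For a result uniform in $t$ we need depth $O(c),$ and we can afford a constant factor in the size.

\begin{prop}\label{cover}
Let $1\le c\le\rho$ be integers. If $E$ has rank at most $\rho$ and no circuit of more than $c$ elements, then $E$ has a subset of rank at most $6c$ and size at least $c|E|/(6\rho).$
\end{prop}

\pf
We claim the following for every real $c\ge1$ and every family $E$ with no circuit of more than $c$ elements. There is a rooted forest, with nodes labelled by vectors, such that
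\begin{itemize}
\item it has at most $5\rk E$ nodes;
\item every path starting at a root has at most $9c/2$ nodes;
\item every nonzero vector of $E$ lies in the span of the labels on one such path.
\end{itemize}
We use induction on $|E|.$ If no circuit has more than two elements, the distinct nonzero vectors of $E$ are independent, and we take them as isolated roots.

Otherwise we may assume that $c\ge3$ is the size of the largest circuit, and apply Lemma \ref{peel}. Take a path labelled by a basis of $\langle W\rangle,$ rooted at its first node. Below its last node attach the forest for $S/W,$ obtained with $2c/3$ in place of $c,$ lifting its labels arbitrarily. This tree accounts for $P\cup S,$ and its paths from the root have at most $3c/2+3c$ nodes. Add a disjoint copy of the forest for $E\setminus(P\cup S).$ By (i) and (iii) there are at most $5\rk E$ nodes in all. This proves the claim.

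Now let $c$ be the integer of the statement. List the nodes in depth-first order, so that each node is immediately followed by its descendants. Cut the list into at most $\lceil5\rho/c\rceil\le6\rho/c$ blocks of at most $c$ consecutive nodes. An ancestor of a node in a block is either in the block or an ancestor of its first node. So the labels of the nodes in a block and of all their ancestors span a space of dimension at most $c+9c/2.$ These spaces cover $E$ (the case $\rk E=0$ being trivial), and one of them contains at least $c|E|/(6\rho)$ of its elements.
\qed

\subsection{Families of small rank}
Call a family {\bf $t$-correcting} if it has no circuit of at most $2t$ elements.

\begin{prop}\label{count}
Let $F$ be a $t$-correcting family of $N\ge t$ vectors and rank at most $\rho.$ Let $w\ge6t$ be an even integer with
\begin{equation}\label{cond}
w+\frac{2t\rho}{w}\le t\log\frac Nt .
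\end{equation}
Then the number of circuits of $F$ is at least
$$\left(\frac Nw\right)^{w}\left(\frac t{6N}\right)^{t}2^{-\rho-1}.$$
\end{prop}

\pf
Let $a_\ell$ be the probability that $\ell$ independent uniform elements of $F$ have sum zero. For a linear form $u$ on $\langle F\rangle$ put $\lambda_u=N^{-1}\sum_{i\in F}(-1)^{u(h_i)}.$ By orthogonality of characters, $a_\ell$ is the average of $\lambda_u^\ell$ over all $u.$ Let $b_\ell$ be the average of $|\lambda_u|^\ell.$ Then $a_\ell\le b_\ell,$ with equality for even $\ell,$ and the term $u=0$ gives $a_w\ge2^{-\rho}.$

In a zero-sum sequence of length $2t$ every element occurs an even number of times. Counting the pairings of its positions, we get
$$b_{2t}=a_{2t}\le\frac{1\cdot3\cdots(2t-1)}{N^t}\le\left(\frac tN\right)^t .$$
For $2t\le\ell\le w-2t,$ H\"older's inequality gives
$$a_\ell a_{w-\ell}\le b_\ell b_{w-\ell}\le b_{2t}b_{w-2t}\le b_{2t}\,a_w^{1-2t/w}\le\left(\frac tN\right)^t2^{2t\rho/w}a_w\le2^{-w}a_w,$$
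where the last step is (\ref{cond}).

Call a zero-sum sequence of length $w$ {\em reducible} if its positions can be divided into two zero-sum parts, each of size at least $2t.$ There are at most $2^{w-1}$ unordered divisions. So a random sequence is zero-sum and reducible with probability at most $a_w/2.$ Hence there are at least $N^w2^{-\rho-1}$ irreducible zero-sum sequences.

Take one of them. Its positions can be partitioned into parts, each of which carries either the same element twice or the elements of a circuit. Some part has more than $w-2t$ positions. Otherwise we could split off either a single part of size between $2t$ and $w-2t,$ or a union of smaller parts of total size between $2t$ and $4t,$ and the sequence would be reducible. The large part carries a circuit, since $w-2t>2.$ Fewer than $2t$ positions remain, so the other parts are repeated elements, and there are fewer than $t$ of them.

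A given circuit is therefore the large part of at most
$$w!\binom{N+t-1}{t}\le w^w\left(\frac{6N}{t}\right)^t$$
sequences. The result follows.
\qed

\subsection{Proof of Theorem \ref{lower}}
Until the last paragraph of this section we assume that $\Delta\ge\Delta_0,$ a sufficiently large absolute constant. Put $\gamma=2^{-14}.$ A {\bf cluster} is a $t$-correcting family of rank at most $18\tau$ and size at least $\gamma\Delta\tau.$

\begin{lem}\label{cluster}
A cluster has at least $\Delta^{\tau-155t}$ circuits.
\end{lem}

\pf
Keep $N=\lceil\gamma\Delta\tau\rceil$ of its elements. Let $\rho=18\tau,$ and let $w$ be the largest even integer not exceeding $\tau-86t.$ Then $w\ge\tau-88t\ge\tau/2\ge6t.$ Since $N/t\ge\gamma\Delta\log\Delta,$ we have
$$w+\frac{2t\rho}w\le\tau-86t+72t=t\log(\gamma\Delta\log\Delta)\le t\log\frac Nt .$$
So Proposition \ref{count} applies. By (\ref{tau}), its three factors satisfy
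$$(N/w)^w\ge(\gamma\Delta)^w\ge\Delta^{\tau-116t},\qquad (t/(6N))^t\ge\Delta^{-2t},\qquad2^{-\rho-1}\ge\Delta^{-37t}.$$
Multiplying them gives the bound.
\qed

\medskip
We shall reach clusters by two rounds of random sampling. The intermediate object is a {\bf precluster}: a $t$-correcting family $G$ for which there is an integer $\rho$ with
$$\tau\le\rho\le12\tau\log\Delta,\qquad\rk G\le\rho,\qquad|G|=\lceil\Delta\rho/288\rceil .$$
A precluster satisfies
\begin{equation}\label{size}
2|G|\le\tau\Delta\log\Delta\le\Delta^{4t}.
\end{equation}

\begin{lem}\label{pre}
A precluster has at least $\Delta^{\tau-155t}$ circuits.
\end{lem}

\pf
We may assume that the precluster $G$ has at most $\Delta^\tau$ circuits. By Lemma \ref{cluster} it suffices to find a cluster in $G.$ Put $c=\lceil2\tau\rceil+1,$ so that $c\le3\tau.$ If $\rho\le c,$ then $G$ is itself a cluster. Suppose then that $\rho>c.$

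Form $S$ by keeping each element of $G$ independently with probability $q=\Delta^{-1/2},$ and put $s=q\Delta c/3456.$ Consider three events.
\begin{itemize}
\item[(a)] $S$ contains a circuit of more than $c$ elements.
\item[(b)] $|S|<q|G|/2.$
\item[(c)] Some subspace spanned by at most $6c$ elements of $G$ contains fewer than $\gamma\Delta\tau$ elements of $G,$ but at least $s$ elements of $S.$
\end{itemize}
Event (a) has probability at most $\Delta^\tau q^{c+1}\le1/\Delta.$ By Chebyshev's inequality, (b) has probability at most $4/(q|G|)\le1152/\sqrt\Delta.$

As for (c), we have $6c\le|G|\le\Delta^2c,$ so the number of subspaces in question is at most $(3|G|/(6c))^{6c}\le\Delta^{12c}.$ For each of them, the number of its elements in $S$ is binomial with mean at most $q\gamma\Delta\tau\le s/6.$ By Chernoff's bound, it reaches $s$ with probability at most $2^{-s}.$ Hence (c) has probability at most
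$$\left(\Delta^{12}\,2^{-\sqrt\Delta/3456}\right)^c .$$

For large $\Delta_0$ the three probabilities add up to less than $1,$ so some $S$ avoids all three events. By Proposition \ref{cover}, this $S$ has a subset of rank at most $6c$ and size at least $cq|G|/(12\rho)\ge s.$ As (c) fails, the span of that subset contains at least $\gamma\Delta\tau$ elements of $G.$ They have rank at most $6c\le18\tau,$ so they form a cluster.
\qed

\medskip
{\noindent\bf Proof of Theorem \ref{lower}:\,}
Let $E$ be the family of columns of a parity check matrix of $C.$ It is $t$-correcting and has rank $r.$ The sphere-packing bound gives $2^r\ge\binom nt\ge(n/t)^t,$ that is,
$$r/t\ge\log(\Delta r/t).$$
The Singleton bound gives $r/t\ge1.$ Substituting this we get $r/t\ge\log\Delta,$ and substituting again we get $r\ge\tau.$

We may assume that $M(C)\le n\Delta^\tau.$ We claim that every $E'\subseteq E$ with $|E'|\ge n/2$ contains a precluster. Put $c=\lceil\tau\log\Delta\rceil+4,$ so that $c\le2\tau\log\Delta.$ If $r\le c,$ any $\lceil n/288\rceil$ elements of $E'$ form a precluster with $\rho=r.$

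If $r>c,$ keep each element of $E'$ independently with probability $1/2.$ Then delete one element from each surviving circuit of more than $c$ elements. The expected number of elements left is at least
$$n/4-n\Delta^\tau2^{-c}\ge n/8 .$$
So $E'$ has a subset of at least $n/8$ elements with no circuit of more than $c$ elements. By Proposition \ref{cover}, this subset contains a set of rank at most $6c$ and size at least $cn/(48r)=\Delta c/48.$ That set contains a precluster with $\rho=6c,$ and the claim is proved.

Remove preclusters from $E$ one at a time until fewer than $n/2$ elements remain. By (\ref{size}) we obtain at least $n\Delta^{-4t}$ disjoint preclusters. Their circuits are distinct circuits of $E,$ so Lemma \ref{pre} gives
$$M(C)\ge n\,\Delta^{\tau-159t}.$$

Finally, let $2\le\Delta<\Delta_0.$ The minimal codewords span $C,$ so $M(C)\ge k\ge n/2\ge n\Delta^{-t}.$ Both ranges of $\Delta$ are covered by $K=\max\{159,\,1+2\log\Delta_0\}.$
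\qed

\section{Upper bounds}
In a family of $N$ vectors and rank at most $\rho<N,$ every circuit has at most $\rho+1$ elements. There are therefore at most $(3N/(\rho+1))^{\rho+1}$ circuits. In particular
\begin{equation}\label{max}
M(n,k)\le(3\Delta)^{r+1},
\end{equation}
a weak form of the matroid bound of \cite{DSL,AADST}. Since $M$ is additive under direct sums \cite[Proposition 2]{AADST}, we can replace $r$ in the exponent by the redundancy of a short code.

\begin{prop}\label{sum}
Suppose that $m_t(n,k)$ is defined. Let $\rho\ge1$ be an integer such that $\F_2^\rho$ contains a $t$-correcting family of $\lceil2\Delta\rho\rceil$ vectors. Then
$$m_t(n,k)\le n(6\Delta)^{\rho+1}.$$
\end{prop}

\pf
If $r\le\rho,$ this follows from (\ref{max}). Otherwise use the family as the columns of a parity check matrix. The resulting code has at most $(6\Delta)^{\rho+1}$ minimal codewords. Take the direct sum of $s=\lfloor r/\rho\rfloor$ copies of it. Since $s\ge r/(2\rho),$ the sum has length at least $n.$ Its redundancy is at most $r,$ so its dimension is at least $k.$ It has at most $s(6\Delta)^{\rho+1}$ minimal codewords, and $s\le n.$

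Deleting a column of the parity check matrix creates no circuit, does not raise the rank, and lowers the dimension of the code by at most $1.$ Delete columns until the dimension is $k.$ The length is then at most $k+r=n.$ Appending zero coordinates to the code brings the length to $n$ without changing the minimum distance or the number of minimal codewords.
\qed

\begin{thm}\label{upper}
There is an absolute constant $K$ such that, whenever $k\ge n/2$ and $m_t(n,k)$ is defined,
$$m_t(n,k)\le n\,\Delta^{t(L+K\log(2t))}\qquad\mbox{and}\qquad m_t(n,k)\le n\,\Delta^{t(2L+K)}.$$
\end{thm}

\pf
For the first bound we use BCH codes \cite{MS}. The vectors $(x,x^3,\dots,x^{2t-1}),$ with $x$ a nonzero element of $\F_{2^\mu},$ form a $t$-correcting family of $2^\mu-1$ vectors in $\F_2^{t\mu}.$ Take $\mu=\lceil L+2\log t\rceil+5.$ Then $\mu\le10t\log\Delta$ and $2^\mu\ge32t^2\Delta\log\Delta,$ so $2^\mu-1\ge\lceil2\Delta t\mu\rceil.$ Thus Proposition \ref{sum} applies with
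$$\rho=t\mu\le\tau+2t\log t+6t .$$

For the second bound we use the greedy construction of Varshamov \cite{MS}, in which each new vector avoids all sums of fewer than $2t$ earlier ones. It produces a $t$-correcting family of $N\ge2t$ vectors in $\F_2^{2t\mu}$ as soon as $3N/(2t)<2^\mu.$ Take $\mu=\lceil L\rceil+7,$ so that $\mu\le10\log\Delta,$ and $N=\lceil4\Delta t\mu\rceil,$ so that $N\le5\Delta t\mu.$ Then $3N/(2t)\le75\Delta\log\Delta<2^\mu.$ Thus Proposition \ref{sum} applies with
$$\rho=2t\mu\le2\tau+16t .$$

In both cases the factor $6^{\rho+1}$ is absorbed into the term containing $K,$ because $6\le\Delta^3$ and, by (\ref{tau}), $6^\tau\le\Delta^{6t}.$
\qed

\medskip
Theorems \ref{lower} and \ref{upper} give (\ref{main}), and with it the following.

\begin{cor}
Suppose that $k\ge n/2$ and that $m_t(n,k)$ is defined. For fixed $t,$
$$m_t(n,k)=n\,\Delta^{t\log\Delta+t\log\log\Delta+O_t(1)}.$$
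As $\Delta\to\infty$ we have, uniformly in $t$ and $n,$
$$(1-o(1))\,t\log^2\Delta\le\log\frac{m_t(n,k)}{n}\le(2+o(1))\,t\log^2\Delta .$$
If moreover $\log t=o(\log\Delta),$ the constant $2$ can be replaced by $1.$
\end{cor}

\section{Good codes}
\subsection{Optimal codes}
Let $d(n,k)$ be the best minimum distance attainable by an $[n,k]$ code. In \cite{AADST}, inequality (\ref{old}) is applied to a code attaining it. It is also observed there that the codes with the most minimal codewords need not attain it. At high rate, the next result limits how far apart the two kinds of optimality can be.

\begin{cor}
Let $C$ run through a sequence of $[n,k,d(n,k)]$ codes with $k/n\to1$ and $d(n,k)\to\infty.$ Then
$$M(C)\ge M(n,k)^{1/2-o(1)}.$$
\end{cor}

\pf
Put $d=d(n,k)$ and $t=\lfloor(d-1)/2\rfloor.$ No $[n,k]$ code has distance greater than $d,$ so Varshamov's bound gives
$$2^r\le\sum_{i<d}\binom{n-1}{i}\le(3n/d)^d .$$
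Thus $r/d\le\log(3\Delta r/d).$ As $\Delta\to\infty,$ it follows that $r\le(1+o(1))\,d\log\Delta.$ By (\ref{max}) we get $\log M(n,k)\le(2+o(1))\,t\log^2\Delta.$ Theorem \ref{lower} gives $\log M(C)\ge(1-o(1))\,t\log^2\Delta.$
\qed

\subsection{Fixed rate}
For $0<R<1$ define
$$\beta(R)=\liminf_{d\to\infty}\ \min_C\frac{\log M(C)}{d},$$
where $C$ ranges over the codes of rate at least $R$ and minimum distance at least $d.$ Inequality (\ref{old}) gives $\beta(R)\ge R.$ This is off by a factor $2$ as $R\to0,$ and by an unbounded factor as $R\to1.$

\begin{cor}
As $R\to0$ we have $\beta(R)=(2+o(1))R.$ As $R\to1$ we have
$$\left(\frac12-o(1)\right)\log^2\frac1{1-R}\ \le\ \beta(R)\ \le\ (1+o(1))\log^2\frac1{1-R}.$$
\end{cor}

\pf
The lower bound for $R\to1$ follows from Theorem \ref{lower}, with $t=\lfloor(d-1)/2\rfloor$ and $\Delta\ge1/(1-R).$

For the other lower bound, we apply the argument behind (\ref{old}) to the lighter codewords only. The average weight of a codeword is at most $n/2.$ By Markov's inequality, at least $2^k/(n+1)$ codewords have weight at most $n/2.$ Each of them is a sum of at most $n/(2d)$ minimal codewords with disjoint supports. Hence $(M(C)+1)^{n/(2d)}\ge2^k/(n+1).$ Since $n\ge d\to\infty,$ we get $\beta(R)\ge2R.$

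For the upper bounds, let $H$ be the binary entropy function, and define $\delta\in(0,1/2)$ by $H(\delta)=1-R.$ The Gilbert--Varshamov bound provides codes of distance at least $d,$ length $n=(1+o(1))d/\delta$ and dimension $\lceil Rn\rceil.$ From $M(C)<2^k$ and from (\ref{max}) we obtain
$$\beta(R)\le\frac R\delta\qquad\mbox{and}\qquad\beta(R)\le\frac{H(\delta)}{\delta}\log\frac3{1-R}.$$
As $R\to0$ we have $\delta\to1/2.$ As $R\to1$ we have $H(\delta)/\delta\sim\log(1/\delta)\sim\log\frac1{1-R}.$
\qed

\section{Conclusion and open problems}
For fixed $t$ and rate at least $1/2,$ we have determined $m_t(n,k)$ up to a power of $\Delta$ that depends only on $t.$ The constant $K$ in Theorem \ref{lower} is large, so the theorem says nothing new at the lengths tabulated in \cite{AADST}.

For large $t$ a factor $2$ remains in the exponent. By (\ref{max}), raising the leading constant in Theorem \ref{lower} would improve the sphere-packing estimate $r\ge tL$ by the same factor at high rate. A more accessible goal may be to express $m_t(n,k)$ through the least redundancy of a $t$-error-correcting code of rate at least $k/n,$ without knowing that redundancy.

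The simplest exact question concerns $t=1.$ Does a direct sum of equal Hamming codes have the fewest minimal codewords among all single-error-correcting codes of its length and dimension?

\begin{thebibliography}{99}
\bibitem{A} E. Agrell, On the Voronoi neighbor ratio for binary linear codes, IEEE Trans. Inform. Theory {\bf 44} (1998) 3064--3072.
\bibitem{AADOST} A. Alahmadi, R.E.L. Aldred, R. dela Cruz, S. Ok, P. Sol\'e, C. Thomassen, The minimum number of minimal codewords in an $[n,k]$-code and in graphic codes, Discrete Appl. Math. {\bf 184} (2015) 32--39.
\bibitem{AADST} A. Alahmadi, R.E.L. Aldred, R. dela Cruz, P. Sol\'e, C. Thomassen, The maximum number of minimal codewords in an $[n,k]$-code, Discrete Math. {\bf 313} (2013) 1569--1574. Numbering as in arXiv:1203.0728.
\bibitem{AB} A. Ashikhmin, A. Barg, Minimal vectors in linear codes, IEEE Trans. Inform. Theory {\bf 44} (1998) 2010--2017.
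\bibitem{ABCH} A. Ashikhmin, A. Barg, G. Cohen, L. Huguet, Variations on minimal codewords in linear codes, Springer LNCS {\bf 948} (1995) 96--105.
\bibitem{CKKW} R. dela Cruz, M. Kiermaier, S. Kurz, A. Wassermann, On the minimum number of minimal codewords, arXiv:1912.09804.
\bibitem{DOO} G. Ding, B. Oporowski, J. Oxley, On infinite antichains of matroids, J. Combin. Theory Ser. B {\bf 63} (1995) 21--40.
\bibitem{DSL} Gy. D\'osa, I. Szalkai, C. Laflamme, The maximum and minimum number of circuits and bases of matroids, PU.M.A. {\bf 15} (2004) 383--392.
\bibitem{KKLM} F. Kardo\v{s}, D. Kr\'al', A. Liebenau, L. Mach, First order convergence of matroids, arXiv:1501.06518.
\bibitem{Ka} N. Kashyap, On the convex geometry of binary linear codes, Information Theory and Applications Workshop, San Diego, 2006.
\bibitem{LO} M. Lemos, J. Oxley, An upper bound for the circumference of a 3-connected binary matroid, Electron. J. Combin. {\bf 30} (2023).
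\bibitem{MS} F.J. MacWilliams, N.J.A. Sloane, {\em The Theory of Error-Correcting Codes}, North-Holland, 1977.
\bibitem{O} J. Oxley, {\em Matroid Theory}, second edition, Oxford University Press, 2011.
\end{thebibliography}
\end{document}
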